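\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LOSS}{\mathrm{LOSS}}
\newcommand{\lb}{\underline b}

\begin{document}
\title{Tight Conditional Welfare Guarantees for First Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case Bayes-Nash welfare of the single-item first price auction with independent private values, conditioned on who has the highest value and on where that value lies in the agent's distribution. \citet{HTW18} obtained their $.743$ bound by averaging a guarantee of this kind over quantiles. We find the best possible guarantee at every quantile and construct equilibria that approach it as the number of agents grows. It tends to $1-1/e$ at low quantiles and averages to $\approx.830$, so no improvement of their quantile-by-quantile guarantee can reach the tight unconditional bound $1-1/e^2\approx.865$ of \citet{JL23}. We prove that $1-1/e^2$ nevertheless holds separately for each agent. More generally, if we condition on a given agent having the highest value, and on that value lying in a set of prior probability $p$, the tight guarantee is $1-\exp(-1-1/(1+\ln(1/p)))$.
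\end{abstract}

\section{Introduction}

Price of anarchy bounds for auctions are statements about averages. They compare expected equilibrium welfare with the expected optimum and leave open where the loss falls. An auction could be efficient on average and still perform badly whenever one particular bidder, say an entrant with a weak prior, happens to have the highest value.

For the first price auction with independent values, the average is now understood. \citet{ST13} proved that every equilibrium obtains a $(1-1/e)$-fraction of the optimal welfare. \citet{HTW18} used independence to raise this to $.743$, and \citet{JL23} showed that the tight constant is $1-1/e^2$.

The proof of \citet{HTW18} gives more than an average. Following them, call the highest-valued agent the \emph{rightful winner}. They show that if the rightful winner has value $v$, at quantile $q$ of that agent's own distribution, then the conditional expected welfare is at least $\ell(q)v$, where
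\[
\ell(q)=1-\max_{0<r\le1}\; r(1-q)\ln\Big(1+\frac{1-r}{(1-q)r}\Big).
\]
Their constant is $\min_x\frac1{1-x}\int_x^1\ell(q)\,dq$. The later tight analyses bound the total loss. They do not tell us how far $\ell$ can be raised, or whether $1-1/e^2$ survives conditioning on the rightful winner.

We answer both questions exactly. Our guarantees hold for any number of risk-neutral agents with independent private values, in any pure or mixed Bayes-Nash equilibrium. High values have high quantiles, and an atom of a value distribution is split into quantiles in order of bid.

\begin{theorem}\label{thm:type}
For $q\in(0,1)$, let $\alpha\in(0,1)$ solve $\alpha^2/(1-\alpha)=\ln(1/q)$, and let
\[
\ell^*(q)=1-\alpha^2e^{-\alpha}.
\]
In any equilibrium of the first price auction with independent values, conditioned on a given agent being the rightful winner with quantile $q$ and value $v$, the expected welfare is at least $\ell^*(q)v$. With the number of agents unrestricted, this is tight at every $q$, even for pure equilibria and value distributions with densities.
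\end{theorem}

At the median, for example, $\ell^*(1/2)\approx.823$, while $\ell(1/2)\approx.722$. The tightness has two consequences. First, $\ell^*(q)\to1-1/e$ as $q\to0$. For the worst single type, then, the guarantee is no better than the smoothness bound, and we will see that two agents suffice for this. Second, any valid replacement for $\ell$ is at most $\ell^*$. The best constant that the averaging argument of \citet{HTW18} can produce is therefore
\begin{equation}\label{eq:ceiling}
\int_0^1\ell^*(q)\,dq=\frac13+\frac56\int_0^\infty\frac{e^{-t}}{1+t}\,dt\approx.8303 .
\end{equation}

This falls short of $1-1/e^2$ because the types of one agent cannot all be in their worst case at once. Our second theorem shows that pooling the types of a single agent closes the whole gap. No averaging across agents is needed.

\begin{theorem}\label{thm:agent}
Consider any equilibrium of the first price auction with independent values of finite mean. Fix an agent $i$ and a set $V$ with $\Pr[v_i\in V]\ge p>0$. Conditioned on the event that $v_i\in V$ and $i$ is the rightful winner (if it has positive probability), the expected welfare is at least
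\[
1-\exp\Big(-1-\frac1{1+\ln(1/p)}\Big)
\]
times the expected optimal welfare. With the number of agents unrestricted, this is tight for every $p\in(0,1]$, even for pure equilibria and value distributions with densities.
\end{theorem}

At $p=1$ the theorem says that the guarantee $1-1/e^2$ holds agent by agent, however rarely the agent has the highest value. Summing over agents recovers the theorem of \citet{JL23}. Both of our theorems are cases of Theorem~\ref{thm:general}, which gives the tight guarantee for an arbitrary weighting of one agent's quantiles.

\subsection{Approach}

Suppose agent $i$ should win but a lower-valued agent outbids $i$. Both face the same third parties, so the extra aggression of the lower-valued agent must come from competing against $i$. We show that the loss at a price $c$ is controlled by the rate at which the logarithm of $i$'s bid distribution grows at $c$. Above the bid of quantile $q$, this logarithm can grow by only $\ln(1/q)$. The bound of \citet{HTW18} allows this entire budget to be spent at every price. Spending it once, across all prices, gives Theorem~\ref{thm:type}.

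Different types of $i$ would spend the budget differently, but they share one bid distribution. The difficulty in using this is that each type conditions on a different event, and so sees different competition. We split the loss into layers, first by value and then by the probability of being the rightful winner while facing low bids. Within a layer, a correlation inequality lets us replace each type's competition by the average.

The equality case of the resulting bound prescribes the bid distributions in our examples. We then choose values that make those bids an equilibrium.

\subsection{Structure}

Section~\ref{sec:related} covers earlier work and Section~\ref{sec:prelims} sets up the model. Section~\ref{sec:warmup} proves the guarantee for a single type, along with lemmas that we reuse. Section~\ref{sec:pool} proves the general guarantee, and Section~\ref{sec:examples} constructs the matching examples. Section~\ref{sec:final} derives Theorems~\ref{thm:type} and~\ref{thm:agent}.

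\section{Related Work}\label{sec:related}

Asymmetric first price auctions have been known to be inefficient since \citet{V61}, and their equilibria rarely have closed forms. Smoothness bounds welfare without solving for equilibrium; see \citet{RST17} for a survey. The resulting constant $1-1/e$ \citep{ST13} is tight when values may be correlated \citep{S14}.

The closest work to ours is \citet{HTW18}. We use their decomposition of welfare by the type of the rightful winner, and their observation that upward deviations remain unprofitable after conditioning (their Lemmas~3 and~4). One case of our Lemma~\ref{lem:local} adapts their comparison of two agents' best responses (their Lemma~6). Under the same conditioning, Proposition~13 of \citet{IDV26} trades off the rightful winner's chance of winning against the median value of the actual winner. We know of no earlier tight conditional bound.

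\citet{JL23} prove the unconditional bound $1-1/e^2$ by transforming an arbitrary instance into the worst one. The transformation exchanges pieces of different agents' strategies, so it does not track who the rightful winner is. \citet{CJLT26} recently gave a short proof. Like ours, it bounds the loss price by price, using the first-order bound on the winner's value from \citet{JL23}, and then completes a square. It also replaces a truncated distribution of the highest value by the untruncated one. That step uses monotonicity in all the values, which is lost when we restrict to the event that a given agent is highest. In particular, the function that they bound by $v/e^2$ is not the conditional loss given that the highest value is $v$. In our examples the latter can approach $v/e$.

Our examples have one strong agent and many weak ones, with values derived from prescribed bid distributions. This design is due to \citet{HHT14}. For the uniform weighting of quantiles, our examples converge to the worst case of \citet{JL23}.

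\section{Technical Preliminaries}\label{sec:prelims}

One item is sold to $n\ge2$ risk-neutral agents, whose values $v_j\ge0$ are independent and private. Each agent submits a bid $b_j\ge0$, possibly using private randomness. A highest bidder $i^*$ wins and pays their bid, and the welfare is $v_{i^*}$. Ties are broken by any rule, possibly randomized, that depends only on the bids. Let $\tilde x_j(c)$ be the probability that $j$ wins with bid $c$. The strategies form a \emph{Bayes-Nash equilibrium} if, almost surely, each $b_j$ maximizes $(v_j-c)\tilde x_j(c)$ over $c\ge0$.

Fix an equilibrium. Let $B_j$ be the CDF of $b_j$, and let $B=\prod_jB_j$ and $B_{-j}=\prod_{k\ne j}B_k$. Let $\lb=\inf\{c:B(c)>0\}$ be the lowest possible price. We write $x_+=\max(x,0)$. Facts of the following kind are standard \citep[see][Section~2]{JL23}. We prove them in the appendix for completeness.

\begin{lemma}\label{lem:structure}
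In any equilibrium:
\begin{enumerate}
\item[(i)] Each $B_j$ is positive and locally Lipschitz on $(\lb,\infty)$.
\item[(ii)] There are independent uniform variables $q_j\in(0,1)$ and nondecreasing left-continuous functions $v_j(\cdot),\beta_j(\cdot)$ such that, almost surely, $v_j=v_j(q_j)$ and $\max(b_j,\lb)=\beta_j(q_j)$.
\item[(iii)] For every $q$, the bid $\beta_j(q)$ maximizes $(\max(v_j(q),\lb)-c)B_{-j}(c)$ over $c\ge\lb$. In particular, $\beta_j(q)>\lb$ implies $v_j(q)>\beta_j(q)$.
\item[(iv)] Almost surely, if the price is $\lb$ then the winner has the highest value.
\end{enumerate}
\end{lemma}

We call $q_j$ the \emph{quantile} of agent $j$. If $v_j$ has a continuous CDF $F_j$, then $q_j=F_j(v_j)$.

The rightful winner is the agent with the highest value, with ties going to the lowest index. Let $\mathcal E_i(q)$ be the event, depending only on the other agents' values, that $i$ would be the rightful winner with value $v_i(q)$. Let $\tau_i=\max_{j\ne i}b_j$, and let $j^*$ be the agent who bids $\tau_i$. This agent is almost surely unique when $\tau_i>\lb$. Define
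\begin{align*}
\OPT_i(q)&=v_i(q)\Pr[\mathcal E_i(q)],\\
\LOSS_i(q)&=\E\big[(v_i(q)-v_{j^*})\,\ind{\mathcal E_i(q)}\,\ind{\tau_i>\beta_i(q)}\big].
\end{align*}
By parts (i) and (iv), these are the expected optimal welfare and the expected welfare loss on the event that $i$ is the rightful winner, given $q_i=q$. Statements about a single quantile refer to these versions of the conditional expectations. Thus the guarantee in Theorem~\ref{thm:type} reads $\LOSS_i(q)\le(1-\ell^*(q))\OPT_i(q)$.

\section{Warmup: The Guarantee for a Single Type}\label{sec:warmup}

In this section and the next we fix an agent $i$ and drop the subscript from $v_i(\cdot)$, $\beta_i(\cdot)$, $\OPT_i$ and $\LOSS_i$. Write $G=B_{-i}$. For almost every $c>\lb$, all the $B_j$ are differentiable at $c$, and we may define
\[
h_j=\frac{B_j'}{B_j},\qquad h=h_i,\qquad g=\sum_{j\ne i}h_j=\frac{G'}G,\qquad s=\frac h{g+h},
\]
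with $s=0$ where $h=0$. One can think of $s(c)$ as agent $i$'s share of the competition at price $c$. Our first lemma bounds the loss at a price by this share.

\begin{lemma}\label{lem:local}
Let $v=v(q)$, and let $c>\beta(q)$ be a point where all the bid CDFs are differentiable. If $j\ne i$ and $\beta_j(q')=c$, then $w=v_j(q')$ satisfies
\[
v-w\le(v-c)_+\,s(c).
\]
\end{lemma}

\begin{proof}
Since $w>c$, we may assume $v>c$. Let $K$ be the closure of $\{\beta(t):t\ge q\}$. We claim that
\begin{equation}\label{eq:up}
(v-a)G(a)\ge(v-c')G(c')\qquad\text{for all }a\in K\text{ and }c'>a.
\end{equation}
If $a=\beta(t)$ with $t\ge q$, this holds with $v(t)$ in place of $v$, by Lemma~\ref{lem:structure}(iii). Lowering the value to $v$ preserves it, because $G(c')\ge G(a)$. It extends to $K$ because $G$ is continuous on $[\lb,\infty)$.

Suppose $c\in K$. Taking $a=c$ in \eqref{eq:up} and letting $c'\downarrow c$ gives $(v-c)g(c)\le1$. Agent $j$'s first-order condition is $(w-c)\sum_{k\ne j}h_k(c)=1$. Hence $g(c)+h(c)>0$ and
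\[
w-c\ge\frac1{g(c)+h(c)}\ge\frac{(v-c)g(c)}{g(c)+h(c)}=(v-c)(1-s(c)),
\]
which is the claimed bound.

Suppose instead that $c\notin K$. Let $a$ be the largest point of $K$ below $c$, which exists because $\beta(q)\in K$. Agent $i$ does not bid in $(a,c]$, so $B_i(a)=B_i(c)$. Using first that $j$ does not prefer $a$ to $c$, and last \eqref{eq:up}, we get
\[
\frac{w-c}{w-a}\ge\frac{B_{-j}(a)}{B_{-j}(c)}=\prod_{k\ne i,j}\frac{B_k(a)}{B_k(c)}\ge\frac{G(a)}{G(c)}\ge\frac{v-c}{v-a}.
\]
The function $t\mapsto(t-c)/(t-a)$ is strictly increasing for $t>a$, so $w\ge v$.
\end{proof}

Next we describe the competition on the event $\mathcal E_i(q)$. Up to a null set, this event has the form $\{q_j\le\pi_j(q)\text{ for all }j\ne i\}$, where each $\pi_j$ is nondecreasing. Let $P(q)=\Pr[\mathcal E_i(q)]$, and for $c\ge\lb$ let
\[
H_q(c)=\Pr[\mathcal E_i(q)\text{ and }\tau_i\le c]=\prod_{j\ne i}\min\big(B_j(c),\pi_j(q)\big).
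\]
Also let $g_q(c)=\sum_{j\ne i}h_j(c)\ind{B_j(c)<\pi_j(q)}$. Both $H_q(c)$ and $g_q(c)$ are nondecreasing in $q$, and $g_q\le g$. By Lemma~\ref{lem:structure}(i), $H_q$ is locally Lipschitz on $(\lb,\infty)$, with $H_q'=g_qH_q$ almost everywhere. Therefore
\begin{equation}\label{eq:H}
H_q(a)=P(q)\exp\Big(-\int_a^\infty g_q(c)\,dc\Big)\qquad\text{for }a\ge\lb.
\end{equation}
Since $G(a)=\exp(-\int_a^\infty g)$ and $g_q\le g$, we also have
\begin{equation}\label{eq:ratio}
G(a)\,\frac{H_q(c)}{G(c)}\le H_q(a)\qquad\text{for }\lb\le a<c.
\end{equation}
In both displays, the case $a=\lb$ follows by right-continuity.

\begin{lemma}\label{lem:loss}
For every $q$,
\[
\LOSS(q)\le\int_{\beta(q)}^\infty(v(q)-c)_+\,H_q(c)\,s(c)\,g_q(c)\,dc.
\]
\end{lemma}

\begin{proof}
On the event $\mathcal E_i(q)$, the bid $\tau_i$ has density $g_qH_q$ on $(\lb,\infty)$. Apply Lemma~\ref{lem:local} with $c=\tau_i$ and $j=j^*$, and integrate.
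\end{proof}

We will bound the factor $(v(q)-c)_+H_q(c)$ by a quantity that does not depend on $c$. What remains is
\[
J(q)=\int_{\beta(q)}^\infty s(c)\,g_q(c)\,dc.
\]
To control it we use the following inequality, valid at each price for any $r\ge0$ and $0\le f\le g$:
\begin{equation}\label{eq:square}
(1+r)^2\,sf\le f+r^2h.
\end{equation}
This is trivial if $h=0$. Otherwise $s\le h/(f+h)$, and $(f+r^2h)(f+h)-(1+r)^2fh=(f-rh)^2\ge0$.

\begin{lemma}\label{lem:single}
For every $q$, we have $\LOSS(q)\le(1-\ell^*(q))\,\OPT(q)$.
\end{lemma}

\begin{proof}
Write $v=v(q)$ and $\beta=\beta(q)$. If $v\le\lb$, there is no loss by Lemma~\ref{lem:loss}. Otherwise Lemma~\ref{lem:structure}(iii) gives $(v-\beta)G(\beta)>0$, so $A=\int_\beta^\infty g_q$ is finite. For $c>\beta$ it also gives $(v-c)_+G(c)\le(v-\beta)G(\beta)$. By \eqref{eq:ratio} and \eqref{eq:H},
\[
(v-c)_+H_q(c)\le(v-\beta)H_q(\beta)\le e^{-A}\,\OPT(q).
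\]
Let $\Lambda=\ln(1/q)$. Since $B_i(\beta)\ge q$, we have $\int_\beta^\infty h\le\Lambda$. Integrating \eqref{eq:square} with $f=g_q$ and $r=A/\Lambda$ gives $J(q)\le A\Lambda/(A+\Lambda)$. Lemma~\ref{lem:loss} now yields
\[
\LOSS(q)\le e^{-A}\frac{A\Lambda}{A+\Lambda}\,\OPT(q).
\]
The logarithmic derivative of the coefficient in $A$ is $\Lambda/(A(A+\Lambda))-1$. It is decreasing and vanishes at $A=\alpha$, where the coefficient equals $\alpha^2e^{-\alpha}$.
\end{proof}

\paragraph{Discussion:}
Equality in \eqref{eq:square} requires $f=rh$. For a single type, the worst case has a constant ratio $r$ at all prices above its bid. The constant depends on $q$, so the worst cases of different types conflict. To account for this, we next let $r$ vary with the price.

\section{Pooling the Types of One Agent}\label{sec:pool}

Let $\nu$ be any probability measure on $(0,1)$, with CDF $N$. Define
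\begin{equation}\label{eq:r}
r(z)=\big(\kappa\sqrt{N(z)}-1\big)_+,\qquad\text{where $\kappa>1$ is chosen so that}\quad\int_0^1r(z)(1+r(z))\,\frac{dz}z=1.
\end{equation}
There is exactly one such $\kappa$. Indeed, $r$ vanishes near $0$, uniformly for bounded $\kappa$, so the integral is finite and continuous in $\kappa$. It is zero at $\kappa=1$, strictly increasing once positive, and unbounded. Let
\[
R=\int_0^1r(z)\,\frac{dz}z,\qquad\lambda(\nu)=\frac{e^{-R}}{\kappa^2}.
\]

\begin{theorem}\label{thm:general}
Let $\nu$ be a probability measure on $(0,1)$ with CDF $N$.
\begin{enumerate}
\item[(a)] Let $\mu$ be $\nu$, or any probability measure on $(0,1)$ whose CDF is at most $N$. In every equilibrium with independent values, every agent $i$ satisfies
\[
\int\LOSS_i\,d\mu\le\lambda(\nu)\int\OPT_i\,d\mu.
\]
\item[(b)] For every $\varepsilon>0$, there is an instance with finitely many agents, whose values are independent, bounded and have densities, and a pure equilibrium in which
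\[
\int\LOSS_1\,d\nu>(\lambda(\nu)-\varepsilon)\int\OPT_1\,d\nu.
\]
Agent $1$ always has the highest value, $v_1(\cdot)$ is continuous and strictly increasing, and $\LOSS_1$ is continuous.
\end{enumerate}
\end{theorem}

We prove part (a) here. Call $T\subseteq(0,1)$ an \emph{upper interval} if $q\in T$ and $q<q'<1$ imply $q'\in T$. The first lemma bounds the contribution of one layer of values.

\begin{lemma}\label{lem:layer}
Let $T$ be an upper interval, and let $a\ge\lb$ satisfy $a\le\beta(q)$ for all $q\in T$. Then
\[
\int_TH_q(a)J(q)\,d\mu(q)\le\lambda(\nu)\int_TP(q)\,d\mu(q).
\]
\end{lemma}

\begin{proof}
Let $A_q=\int_a^\infty g_q(c)\,dc\in[0,\infty]$. We first show that every upper interval $S\subseteq T$ satisfies
\begin{equation}\label{eq:S}
\int_SJ(q)\,d\mu(q)\le\lambda(\nu)\int_Se^{A_q}\,d\mu(q).
\end{equation}
Assume $\mu(S)>0$, and let $\mu_S$ be $\mu$ conditioned on $S$. Let $f(c)=\int g_q(c)\,d\mu_S(q)$, so that $0\le f\le g$.

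Fix $c>a$ and let $D=\{q:\beta(q)<c\}$. The indicator of $D$ is nonincreasing in $q$, while $g_q(c)$ and the indicator of $S$ are nondecreasing. By Chebyshev's correlation inequality, oppositely monotone functions have nonpositive covariance. Applying this twice gives
\[
\int_Dg_q(c)\,d\mu_S(q)\le\mu_S(D)f(c)\le\mu(D)f(c)\le N(B_i(c))\,f(c).
\]
The last step holds because every $q\in D$ satisfies $q\le B_i(c)$.

Multiply by $s(c)$ and integrate over $c$. Since $\kappa^2N\le(1+r)^2$, inequality \eqref{eq:square} gives
\begin{align*}
\kappa^2\int J\,d\mu_S&\le\int_a^\infty\big(1+r(B_i(c))\big)^2s(c)f(c)\,dc\\
&\le\int_a^\infty f(c)\,dc+\int_a^\infty r(B_i(c))^2\,h(c)\,dc\\
&\le\int A_q\,d\mu_S(q)+\int_0^1r(z)^2\,\frac{dz}z\\
&=\int(A_q+1-R)\,d\mu_S(q)\;\le\;\int e^{A_q-R}\,d\mu_S(q).
\end{align*}
The third line substitutes $z=B_i(c)$. The fourth uses \eqref{eq:r} and $1+x\le e^x$. This proves \eqref{eq:S}.

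For each $y>0$, the set $S_y=\{q\in T:H_q(a)>y\}$ is an upper interval. Apply \eqref{eq:S} to $S_y$ and integrate over $y$. The left side becomes $\int_TH_q(a)J(q)\,d\mu$. On the right, a quantile with $H_q(a)=0$ contributes nothing, and any other contributes $H_q(a)e^{A_q}=P(q)$, by \eqref{eq:H}.
\end{proof}

The second lemma splits the remaining factor of Lemma~\ref{lem:loss} into layers. It uses the envelope argument behind the payment identity of \citet{M81}. For $t\ge\lb$, let $T_t=\{q:v(q)>t\}$. When this upper interval is nonempty, let $a_t=\inf\{\beta(q):q\in T_t\}$.

\begin{lemma}\label{lem:envelope}
If $v(q)>\lb$ and $c>\beta(q)$, then
\[
(v(q)-c)_+\,H_q(c)\le\int_{\lb}^{v(q)}H_q(a_t)\,dt.
\]
\end{lemma}

\begin{proof}
For $t\ge\lb$, let $U(t)=\max_{c'\ge\lb}(t-c')G(c')$. This function is nonnegative, convex and $1$-Lipschitz, and $U(\lb)=0$. If $q'\in T_t$, then trying the bid $\beta(q')$ at value $t$ shows that
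\[
U(t)\ge U(v(q'))-(v(q')-t)\,G(\beta(q')).
\]
By convexity, $U'(t)\le G(\beta(q'))$ wherever the derivative exists. Taking the infimum over $q'\in T_t$ gives $U'(t)\le G(a_t)$. Therefore
\[
(v(q)-c)_+\,G(c)\le U(v(q))\le\int_{\lb}^{v(q)}G(a_t)\,dt.
\]
For $t<v(q)$ we have $a_t\le\beta(q)<c$. Multiply by $H_q(c)/G(c)$ and apply \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Quantiles with $v(q)\le\lb$ have no loss. For the others, Lemmas~\ref{lem:loss} and~\ref{lem:envelope} give $\LOSS(q)\le J(q)\int_{\lb}^{v(q)}H_q(a_t)\,dt$. All terms are nonnegative, so we may exchange the order of integration and apply Lemma~\ref{lem:layer} to each nonempty $T_t$:
\begin{align*}
\int\LOSS\,d\mu&\le\int_{\lb}^\infty\int_{T_t}H_q(a_t)J(q)\,d\mu(q)\,dt\\
&\le\lambda(\nu)\int_{\lb}^\infty\int_{T_t}P(q)\,d\mu(q)\,dt\\
&=\lambda(\nu)\int(v(q)-\lb)_+P(q)\,d\mu(q)\;\le\;\lambda(\nu)\int\OPT\,d\mu.\qedhere
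\end{align*}
\end{proof}

\section{Matching Examples}\label{sec:examples}

The proof above suggests what a worst case looks like. One agent should always have the highest value, that value should be nearly constant, and the ratio $g/h$ should equal $r(z)$ at the bid of quantile $z$. The next lemma approximately realizes any such nondecreasing ratio.

\begin{lemma}\label{lem:example}
Let $\rho:[0,1]\to[0,\infty)$ be nondecreasing and zero near $0$, and let $A=\int_0^1\rho(z)\,dz/z$. Let $m>\rho(1)$ be an integer. For every small enough $\eta>0$, there is an instance with $m+1$ agents, whose values are independent, bounded and have densities, and a pure strategy profile that is an equilibrium under every tie-breaking rule, with the following properties. Agent $1$ always has the highest value, $v_1(\cdot)$ is continuous and strictly increasing, and $\LOSS_1$ is continuous. As $\eta\to0$, uniformly in $q$,
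\[
\OPT_1(q)\to1\qquad\text{and}\qquad\LOSS_1(q)\to e^{-A}\int_q^1\frac{\rho(z)\,(1-\rho(z)/m)}{1+\rho(z)-\rho(z)/m}\,\frac{dz}z.
\]
\end{lemma}

\begin{proof}
\emph{The instance.} Let $\rho_\eta(z)=\rho(z)+\eta z$, with $\eta$ small enough that $\rho_\eta(1)<m$. For $z\in[0,1]$, define
\begin{gather*}
y(z)=\int_0^z\rho_\eta(t)\,\frac{dt}t,\qquad d(z)=e^{-y(z)}+\eta,\qquad\theta(z)=\frac{\rho_\eta(z)}{1+(1-1/m)\rho_\eta(z)},\\
b(z)=\eta+1-e^{-y(z)}+\eta y(z),\qquad v(z)=b(z)+d(z),\qquad w(z)=b(z)+\theta(z)d(z).
\end{gather*}
Let $Y=y(1)$. The function $y$ is Lipschitz, and almost everywhere $y'\ge\eta$ and $b'=d\cdot y'$. In particular, $b$ is strictly increasing from $b(0)=\eta$.

Agent $1$ draws $z$ uniformly from $(0,1)$, has value $v(z)$, and bids $b(z)$. The other $m$ agents are \emph{weak}. Each independently draws an index from the CDF $e^{(y(z)-Y)/m}$ on $[0,1]$, which has an atom at $0$. A weak agent with index $z>0$ has value $w(z)$ and bids $b(z)$. A weak agent with index $0$ has a uniform value in $[0,\eta]$ and bids that value.

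\emph{The values.} We have $v=1+2\eta+\eta y$ and $w=v-(1-\theta)d$. The function $\theta$ is nondecreasing and less than $1$, and $d$ is positive and decreasing. So for $z<z'$,
\[
w(z')-w(z)\ge v(z')-v(z)\ge\eta^2(z'-z).
\]
Also $w(z)>\eta$ for $z>0$. It follows that all values have densities and that bids are functions of values. For small $\eta$ we have $v(0)-w(1)=(1-\theta(1))d(1)-\eta Y>0$, so agent $1$ always has the highest value.

\emph{Best responses.} The bid distributions have no atoms, so tie-breaking is irrelevant. Any bid above $b(1)$ is worse than $b(1)$.

If agent $1$ has value $v(z)$ and bids $b(t)$, the utility is $(v(z)-b(t))e^{y(t)-Y}$. This is Lipschitz in $t$, with derivative
\[
y'(t)\,e^{y(t)-Y}\,\big(v(z)-v(t)\big)
\]
almost everywhere. It is therefore maximized at $t=z$. A bid $c<\eta$ wins with probability $e^{-Y}(c/\eta)^m\le e^{-Y}c/\eta$. Since $v(z)\ge2\eta$, the function $(v(z)-c)c$ increases on $[0,\eta]$, so such a bid is no better than $b(0)$.

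If a weak agent has value $w(z)$ and bids $b(t)$, the utility is $(w(z)-b(t))\,t\,e^{(1-1/m)(y(t)-Y)}$. This is also Lipschitz in $t$, with derivative
\[
e^{(1-1/m)(y(t)-Y)}\,\big(1+(1-1/m)\rho_\eta(t)\big)\,\big(w(z)-w(t)\big)
\]
almost everywhere. It is maximized at $t=z$, where it is nonnegative. A weak agent who bids at most $\eta$ wins with probability zero. So $b(z)$ is a best response for $w(z)$, and a weak agent with value at most $\eta$ cannot get positive utility. The strategies form an equilibrium.

\emph{The loss.} The largest index among the weak agents has CDF $e^{y(z)-Y}$. Hence $\OPT_1(q)=v(q)$ and
\[
\LOSS_1(q)=\int_q^1\big(v(q)-w(z)\big)\,e^{y(z)-Y}\rho_\eta(z)\,\frac{dz}z,
\]
which is continuous in $q$. As $\eta\to0$, we have $v(q)=1+O(\eta)$ and $v(q)-w(z)=(1-\theta(z))e^{-y(z)}+O(\eta)$, uniformly in $q$ and $z$. Finally, $Y=A+\eta$, the ratio $\rho_\eta(z)/z=\rho(z)/z+\eta$ is bounded, and $1-\theta=(1-\rho_\eta/m)/(1+\rho_\eta-\rho_\eta/m)$. The stated limits follow.
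\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Apply Lemma~\ref{lem:example} with $\rho$ equal to the function $r$ from \eqref{eq:r}. Let $\eta\to0$ and then $m\to\infty$. Then $\int\OPT_1\,d\nu\to1$, and by Fubini's theorem
\[
\int\LOSS_1\,d\nu\to e^{-R}\int_0^1N(z)\,\frac{r(z)}{1+r(z)}\,\frac{dz}z.
\]
Wherever $r>0$, we have $N=(1+r)^2/\kappa^2$. By \eqref{eq:r}, the limit is $e^{-R}/\kappa^2=\lambda(\nu)$.
\end{proof}

\paragraph{Discussion:}
Because $\LOSS_1$ and $\OPT_1$ are continuous, the example for a single quantile is also bad on an interval around it. The loss does not come from behavior on a null set.

The examples use many weak agents, and we do not determine the conditional guarantees for a fixed number of agents. Two agents already suffice to approach $1-1/e$, however. For $q<1/e$, take $m=1$ and $\rho(z)=\ind{z\ge q}/\ln(1/q)$ in Lemma~\ref{lem:example}. The relative loss at quantile $q$ approaches $(1-1/\ln(1/q))/e$, which tends to $1/e$ as $q\to0$.

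\section{Proofs of Theorems~\ref{thm:type} and~\ref{thm:agent}}\label{sec:final}

It remains to evaluate $\lambda(\nu)$ for two choices of $\nu$.

\begin{proof}[Proof of Theorem~\ref{thm:type}]
The guarantee is Lemma~\ref{lem:single}. For tightness, let $\nu$ be the point mass at $q$, and let $\Lambda=\ln(1/q)$. Then $r=\kappa-1$ on $[q,1]$ and $r=0$ elsewhere, so \eqref{eq:r} reads $\kappa(\kappa-1)\Lambda=1$. Its solution is $\kappa=1/\alpha$, and $R=(\kappa-1)\Lambda=\alpha$. Thus $\lambda(\nu)=\alpha^2e^{-\alpha}$, and Theorem~\ref{thm:general}(b) gives the examples.
\end{proof}

The function $\ell^*$ is increasing, so its smallest average over an interval $[x,1]$ occurs at $x=0$. We evaluate this average, stated in \eqref{eq:ceiling}, in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:agent}]
Let $\nu$ be uniform on $(0,p)$, so that $N(z)=\min(z/p,1)$, and let $\Lambda=\ln(1/p)$. Substituting $z=pt$ on $(0,p)$ gives
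\begin{align*}
\int_0^1r(1+r)\,\frac{dz}z&=\int_{1/\kappa^2}^1(\kappa^2t-\kappa\sqrt t)\,\frac{dt}t+\kappa(\kappa-1)\Lambda=(\kappa-1)^2+\kappa(\kappa-1)\Lambda,\\
R&=\int_{1/\kappa^2}^1(\kappa\sqrt t-1)\,\frac{dt}t+(\kappa-1)\Lambda=(\kappa-1)(2+\Lambda)-2\ln\kappa.
\end{align*}
The first expression equals $1$ at $\kappa-1=1/(1+\Lambda)$. Hence
\[
\lambda(\nu)=\frac{e^{-R}}{\kappa^2}=\exp\Big(-\frac{2+\Lambda}{1+\Lambda}\Big)=\exp\Big(-1-\frac1{1+\ln(1/p)}\Big).
\]
Let $\mu$ be uniform on $\{q:v_i(q)\in V\}$. This set has measure at least $p$, so the CDF of $\mu$ is at most $N$. The conditional expected loss divided by the conditional expected optimum is $\int\LOSS_i\,d\mu\big/\int\OPT_i\,d\mu$. By Theorem~\ref{thm:general}(a), this is at most $\lambda(\nu)$. For tightness, take the examples of Theorem~\ref{thm:general}(b) with $i=1$ and $V=\{v_1(q):0<q<p\}$, for which $\mu=\nu$.
\end{proof}

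\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Call $(v,b)$ an \emph{optimal pair} for $j$ if $b$ is a best response at value $v$. Almost surely $(v_j,b_j)$ is optimal. We have $B_{-j}(c^-)\le\tilde x_j(c)\le B_{-j}(c)$, so $\tilde x_j$ is nondecreasing. An optimal pair has nonnegative utility. Considering bids just above $c$ shows that it also satisfies
\begin{equation}\label{eq:br}
(v-b)\tilde x_j(b)\ge(v-c)B_{-j}(c)\qquad\text{for all }c\ge0.
\end{equation}
The price is almost surely at least $\lb$. So, almost surely, $b_j<\lb$ implies $\tilde x_j(b_j)=0$.

(i) Positivity follows from the definition of $\lb$. Fix $c_1>c_0>\lb$, and let $\delta=(c_1-c_0)B(c_0)>0$. An optimal pair with $b>c_1$ wins with positive probability, so $v\ge b$. Then \eqref{eq:br} with $c=c_0$ gives $v-b\ge\delta$. Rearranging \eqref{eq:br} for such a pair gives
\begin{equation}\label{eq:lip}
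B_{-j}(c)-\tilde x_j(b)\le(c-b)/\delta\qquad\text{for all }c\ge b.
\end{equation}
In particular $\tilde x_j(b)=B_{-j}(b)$, so $j$ almost surely wins any tie at $b$.

Suppose $B_j$ has an atom at $c>c_1$. No other agent has an atom there, since two agents cannot both win their tie at $c$. For each $k\ne j$, the function $B_{-k}$ jumps at $c$. By \eqref{eq:lip} for agent $k$, that agent does not bid in $(c-\varepsilon,c)$ for some $\varepsilon>0$. So $B_{-j}$ is a positive constant on some interval $(c-\varepsilon,c]$, and $j$ gains by lowering the bid $c$. This is a contradiction, so every $B_j$ is continuous on $(c_1,\infty)$.

Now fix $j$ and $b>c_1$. Suppose $b$ is in the support of $B_k$ for some $k\ne j$. Then \eqref{eq:lip} and continuity give, for all $c>b$,
\[
B(c_0)\big(B_j(c)-B_j(b)\big)\le B_{-k}(c)-B_{-k}(b)\le(c-b)/\delta.
\]
Otherwise $B_{-j}$ is a positive constant near $b$. Then $j$ does not bid near $b$, and $B_j$ is constant there. In both cases the upper right Dini derivative of $B_j$ at $b$ is at most $1/(\delta B(c_0))$. A continuous nondecreasing function with such a bound at every point is Lipschitz. Since $c_1>\lb$ was arbitrary, (i) follows.

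(ii) Let $(v,b)$ and $(v',b')$ be optimal pairs with $v<v'$ and $b>\lb$. Adding their best response inequalities gives $\tilde x_j(b')\ge\tilde x_j(b)>0$. If $b'<b$, the two probabilities are equal, and value $v$ strictly prefers $b'$. So $b'\ge b$. The pair $(v_j,\max(b_j,\lb))$ therefore lies almost surely in a set that is totally ordered coordinatewise. Its law is then that of the two left-continuous quantile functions evaluated at one uniform variable. Enlarging the probability space if needed, we obtain such a variable $q_j$ independently for each $j$.

(iii) The statement holds almost surely at $q=q_j$. Indeed, if $v_j<\lb$ then $b_j\le\lb$, and the claim is immediate. If $v_j\ge\lb$, then with $\beta=\max(b_j,\lb)$ we have $(v_j-\beta)B_{-j}(\beta)\ge(v_j-b_j)\tilde x_j(b_j)$, and \eqref{eq:br} applies. The statement extends to every $q$ because $v_j(\cdot)$ and $\beta_j(\cdot)$ are left-continuous and $B_{-j}$ is continuous on $[\lb,\infty)$. For the last claim of (iii), the only maximizer is $\lb$ when $v_j(q)\le\lb$, and the maximum is positive when $v_j(q)>\lb$.

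(iv) We may assume $B(\lb)>0$. Consider an agent with $v_j>\lb$ and $b_j\le\lb$. By \eqref{eq:br}, this agent has utility at least $(v_j-\lb)B_{-j}(\lb)>0$. Almost surely, then, $b_j=\lb$ and $\tilde x_j(\lb)=B_{-j}(\lb)$, so $j$ wins whenever the price is $\lb$. Thus at price $\lb$, almost surely every loser has value at most $\lb$. The winner almost surely has value at least $\lb$, since utilities are nonnegative.
\end{proof}

\begin{proof}[Proof of \eqref{eq:ceiling}]
We have $q=\exp(-\alpha^2/(1-\alpha))$ and $1-\ell^*(q)=\alpha^2e^{-\alpha}$. Integrating by parts and then substituting $t=\alpha/(1-\alpha)$ gives
\[
\int_0^1(1-\ell^*(q))\,dq=\int_0^1(2\alpha-\alpha^2)e^{-\alpha/(1-\alpha)}\,d\alpha=I_2-I_4,\qquad\text{where }I_k=\int_0^\infty\frac{e^{-t}}{(1+t)^k}\,dt.
\]
Another integration by parts gives $I_{k+1}=(1-I_k)/k$. Hence $I_2-I_4=\frac23-\frac56I_1$, where $I_1=.59634\ldots$ is the Euler--Gompertz constant.
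\end{proof}

\end{document}
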